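# The Oracle Complexity of the K-K-T System for Minimal Efficient Solutions of a Convex Multiobjective Program

Claude

*Autonomous unpublished manuscript*

2020 Mathematics Subject Classification: 90C29, 90C60, 65H20.

Keywords and phrases: CHIP method, multiobjective program, oracle complexity, lower bound.

**Abstract**

The CHIP method seeks a minimal weak efficient solution of a multiobjective program by solving a K-K-T system in which the weights are unknowns. We determine, up to logarithmic factors, how many evaluations a randomized method needs to solve this system to residual $\varepsilon$. The dimension is unrestricted, the $p$ objectives are convex with 1-Lipschitz gradients, and the initial gap is at most 1. For large $p$ and $1/\varepsilon$, the answer is $\min\{p^{1/3}\varepsilon^{-1},\varepsilon^{-3/2}\}$. The lower bound holds for coercive $C^\infty$ objectives, even if each evaluation returns all derivatives of all objectives.

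## 1. Introduction

Let $f=(f_1,\dots,f_p)^T$ and $g=(g_1,\dots,g_m)^T$ have convex components on $R^n$. We study the program

$$\min f(x)\quad\text{s.t.}\quad g(x)\le 0. \tag{1.1}$$

Following Lin, Zhu and Sheng [7], a minimal weak efficient solution of (1.1) is the $x$-part of a solution of

$$\min_{x,\lambda}\ \lambda^Tf(x)\quad\text{s.t.}\quad g(x)\le0,\quad \lambda\ge0,\quad \sum_{i=1}^p\lambda_i=1. \tag{1.2}$$

In [7], the K-K-T system of (1.2) is solved on bounded feasible sets by a combined homotopy interior point (CHIP) method. Chang, Su and Wang [3] extended its global convergence to unbounded sets, assuming that for some feasible $\eta$,

$$\lim_{\|x\|\to\infty}(x-\eta)^T\nabla f_i(x)=+\infty,\qquad i=1,\dots,p. \tag{1.3}$$

Their result gives no rate. We ask what rate is possible, for the CHIP method or any other.

**Definition 1.1.** A feasible pair $(x,\lambda)$ of (1.2) is an *$\varepsilon$-K-K-T point* if, for some $z\ge0$,

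$$\|\nabla f(x)\lambda+\nabla g(x)z\|\le\varepsilon,\qquad |z^Tg(x)|\le\varepsilon,\qquad \lambda^Tf(x)-\min_if_i(x)\le\varepsilon. \tag{1.4}$$

The last quantity is the complementarity residual for the constraint $\lambda\ge0$. With $\varepsilon=0$, (1.4) is the system solved in [3, 7].

The complexity of a CHIP method for one convex objective is studied in [12], and later multiobjective homotopies appear in [9, 13]. The closest lower bounds known to us are those of Carmon, Duchi, Hinder and Sidford [2] for making one gradient small. They have order $\varepsilon^{-1}$ for convex functions and $\varepsilon^{-2}$ for nonconvex ones. Sampaio [10] transferred them to Pareto stationarity, which omits the last inequality of (1.4). That problem cannot become harder as $p$ grows, since one may simply minimize $f_1$.

We show that the full system does become harder. Suppose the gradients are 1-Lipschitz, the initial gap is at most 1, and the dimension is unrestricted. Put

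$$N=\min\{p,\varepsilon^{-3/2}\}.$$

For $N$ above an absolute constant, the number of evaluations needed by the best randomized method lies between

$$\frac{c\,N^{1/3}}{\varepsilon\log^3N}\qquad\text{and}\qquad\frac{C\,N^{1/3}\log^2N}{\varepsilon}$$

(Theorems 2.1 and 2.2). The hard programs satisfy all the assumptions of [3].

Several tools are borrowed. Chains of hidden affine functions come from Nemirovsky and Yudin [8], their smoothing from Guzmán and Nemirovski [5], and their randomization from work such as [11]. Hidden paths, and sampling before descent, go back to Aldous [1]. Our descent steps follow Ekeland's ordering [4]. The construction must also overcome two difficulties particular to (1.2). A method can minimize any one convex objective from afar and so jump along a hidden path. Moreover, K-K-T points with mixed weights tend to appear where two objectives are equal.

## 2. Main Results

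Write $\Omega=\{x:g(x)\le0\}$, $F=\min_if_i$ and $F^*=\inf_\Omega F$. Norms are Euclidean, $\Pi_K$ is the projection onto $K$, and $e_i$ is a coordinate vector. Our assumptions are as follows.

(B₁) The $g_i$ are convex and $C^1$, and $g(x)<0$ for some $x$.

(B₂) Each $f_i$ is convex on $R^n$ and has a 1-Lipschitz gradient.

(B₃) A point $x^{(0)}\in\Omega$ is given with $\max_if_i(x^{(0)})-F^*\le1$.

An algorithm knows $g$, $p$, $\varepsilon$ and $x^{(0)}$, and learns about $f$ only through *calls*. A call at $x\in R^n$ returns the values and all existing derivatives at $x$ of all the objectives. Other computation is free. One call suffices to evaluate the CHIP homotopy map and its Jacobian.

### The hard programs

Let $N$ be large. Let $D$ be the largest integer for which $k=2^D$ satisfies $2kD^4\le N^{2/3}$. In the lower bound, $O(\cdot)$ and $o(\cdot)$ refer to $D\to\infty$, uniformly in everything else. Set

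$$R=10k,\qquad H=150k,\qquad \mu=4\ln(4H+1),\qquad A=10\mu H,$$

$$T=\Big\lfloor\frac1{\varepsilon D\sqrt k}\Big\rfloor,\qquad L=100T^2,\qquad \tau=\Big\lfloor\frac{T}{\sqrt{AD^3}}\Big\rfloor,\qquad W=\Big\lceil\frac{16T}\tau\Big\rceil,\qquad \omega=\sqrt{k/L}.$$

Then $\mu\asymp D$, $A\asymp kD$ and $T\ge\sqrt kD^3$. Consequently

$$\tau\to\infty,\qquad \mu\omega=o(1),\qquad 16\le W=O(\sqrt kD^2),\qquad kW+1\le p. \tag{2.1}$$

*The forest.* At each height $d=0,\dots,D$, take $kW/2^d$ named nodes. Each node of positive height has a left and a right slot. For each $d<D$, independently, link the nodes of height $d$ to the slots at height $d+1$ by a uniformly random bijection. This produces $W$ binary trees with $k$ leaves each.

The nodes in the tree of the first root are called *true*. Its leaves, from left to right, are $\pi(1),\dots,\pi(k)$. The *route* of a leaf consists of the leaf and its ancestors, excluding the root.

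For $0\le j\le k$, let $\rho_j$ be the sum of $2^d/D$ over the true nodes of height $d<D$ whose leftmost leaf is $\pi(j+1)$, with $\rho_k=0$. These numbers are not random, and their sum is $k$. Put

$$r_1=4+2\rho_1+4k,\qquad r_j=4+2\rho_j\ \ (2\le j\le k),\qquad c_0=6R,\qquad c_j=c_{j-1}+6r_j.$$

Thus $\rho_0+\sum_j r_j\le R$ and $c_j\le12R$.

*The variables.* Write $x=(s,u,v)$, where $s$ is a scalar and $u$ has one coordinate for each leaf. Let

$$K=[-k,k]\times U\times V,\qquad U=\Big\{u\ge0:\sum_i u_i\le2\Big\},\qquad V=\{v\ge0:\|v\|\le R\}.$$

We have $\operatorname{diam}U\le3$ and $\operatorname{diam}K\le2R$.

*Locks.* A *lock* of length $l$, top $a$ and spacing $\delta$ is a list of affine *pieces*

$$a-(i-1)\delta-\beta v_{\nu_i},\qquad i=1,\dots,l,\qquad \beta=\tfrac12\sqrt{\delta L}.$$

Put $q=kT/8$. Every piece has its own block of $16q(2RL)^2$ coordinates of $v$, and its secret coordinate $\nu_i$ is chosen uniformly and independently in that block. On $V$, a piece never exceeds its constant term. The *key of depth $b$* is the vector $(b/\beta)\sum_ie_{\nu_i}$, which lowers each piece of the lock by $b$.

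We use one lock for each node other than a root, and $k$ further *path locks*:

| Lock | Length | Top | Spacing | Key depth | Key norm |
|---|---|---|---|---|---|
| node of height $d$ | $2^d\tau$ | $4A-dA/D$ | $A/(D2^d\tau)$ | $5A$ | $2^d\tau\sqrt{AD}/T\le2^d/D$ |
| path lock $j$ | $T$ | $5r_j$ | $r_j/T$ | $5r_j$ | $\sqrt{r_j}\le r_j/2$ |

All their slopes satisfy $2\le\beta=o(\sqrt{kL})$.

*The path.* For $0\le j\le k$, define $x^j=(s^j,u^j,v^j)$ as follows, omitting terms that involve $\pi(0)$ or $\pi(k+1)$.

- $s^0=-k$, and $s^j=k$ for $j\ge1$.
- $u^j=e_{\pi(j)}+e_{\pi(j+1)}$.
- $v^j$ is the sum of the keys of path locks $1,\dots,j$ and of the nodes on the routes of $\pi(1),\dots,\pi(j+1)$, each counted once.

The table gives $x^j\in K$ and $\|x^j-x^{j-1}\|\le r_j$.

*The objectives.* Let $\chi(t)=e^{\mu t}-1$ on $[0,1/4]$, continued along its tangent for $t>1/4$. Then $\chi(1/4)=4H$, $\chi(2)\le9\mu H$ and $\chi'\le\mu(1+\chi)$.

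For a leaf $i$, let $M_i(v)$ be the maximum of the pieces on its route, and let

$$\Gamma_i(u)=120A(3/4-u_i)-A.$$

For $1\le j\le k$, define

$$\begin{aligned}
\zeta_j(u)&=\max\{0,\ 1-u_{\pi(j)},\ u_{\pi(1)},\dots,u_{\pi(j-2)}\},\qquad X_j=\chi\circ\zeta_j,\\
C_j(x)&=-c_j+\max\{\|x-x^j\|,\ 2\|x-x^{j-1}\|-2r_j,\ \text{the pieces of path lock }j\},\\
Z_j(x)&=20j+\|u-u^{j-1}\|+\max\{-150s,\ 2H+\tfrac12\max_{i\le j}M_{\pi(i)}(v)\},\\
h_j&=X_j+\max\{C_j,Z_j\},
\end{aligned}$$

where the term $-150s$ is omitted from $Z_1$. Index the objectives by $0$, by the leaves, and by $p-1-kW$ spare indices. Set

$$\varphi_0=\max\{150s,\ \|x-x^0\|-c_0\},\qquad \varphi_{\pi(j)}=\max\{\Gamma_{\pi(j)},M_{\pi(j)},h_j\}.$$

For every other leaf put $\varphi_i=\max\{\Gamma_i,M_i,2H\}$, and for a spare index put $\varphi_i=2H$. All these functions are convex, with a common Lipschitz constant $G=o(\sqrt{kL})=o(L\omega)$.

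Informally, each step along the path costs about $T$ calls. The $\Gamma_i$ let one call examine only two leaves, and the node locks make it expensive to jump ahead. The terms $X_j$ and $Z_j$ exclude K-K-T points with mixed weights.

Finally, we smooth. Let

$$E_i(x)=\min_{x'\in K}\Big\{\varphi_i(x')+\frac L2\|x'-x\|^2\Big\},$$

with minimizer $\hat x_i=(\hat s_i,\hat u_i,\hat v_i)$. The function $E_i$ is convex and coercive, and $E_i\le\varphi_i$ on $K$. Its gradient $L(x-\hat x_i)$ is $L$-Lipschitz, and $x\mapsto\hat x_i$ is nonexpansive. For some $\gamma_i\in\partial\varphi_i(\hat x_i)$,

$$\hat x_i=\Pi_K(x-\gamma_i/L),\qquad\text{hence}\qquad \langle\nabla E_i(x),x'-x\rangle\le\langle\gamma_i,x'-\hat x_i\rangle\quad(x'\in K). \tag{2.2}$$

Since $K$ is a product, (2.2) also holds separately in each of the blocks $s,u,v$.

Let $\tilde E_i$ be the convolution of $E_i$ with a fixed smooth, symmetric probability density supported in the ball of radius $L^{-2}/2$. With $\Delta=100A$, our program is

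$$f_i(x)=\Delta^{-1}\tilde E_i\big(\sqrt{\Delta/L}\,x\big),\qquad g\equiv-1,\qquad x^{(0)}=0. \tag{2.3}$$

It is $C^\infty$ and satisfies (B₁) and (B₂). It satisfies (B₃) because $\varphi_i\ge-A$ and $\varphi_i(0)\le89A$. Convexity and coercivity give (1.3). Below, we describe calls and outputs by the corresponding argument of $E_i$.

**Lemma 2.1.** *The following hold for $1\le j\le k$.*

(a) *On $K$, we have $C_j\le-R$, $\ X_j-c_j\le h_j\le3A$, $\ M_i\le4A$ and $\varphi_0\le H$.*

(b) *If $x\in K$ and $h_j(x)<2H$, then $\zeta_j(u)<1/4$ and $\varphi_{\pi(j)}=h_j$ near $x$.*

(c) *$X_j$ vanishes at $u^{j-1}$ and $u^j$, and $Z_j(x^i)\le-12R$ for $i\ge j-1$. Moreover,*

$$\varphi_0(x^0)=-c_0,\qquad \varphi_{\pi(j)}(x^j)=-c_j,\qquad \varphi_{\pi(j)}(x^{j-1})\le-c_j+5r_j=-c_{j-1}-r_j.$$

(d) *If $j\ge2$, then $Z_j\ge Z_{j-1}+18$.*

**Proof.** Part (a) follows from the bounds on the diameters and on the pieces. In particular, $h_j\le9\mu H+2R+3+2H+2A\le3A$.

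In (b), part (a) gives $X_j<3H$, so $\zeta_j<1/4$ and $\Gamma_{\pi(j)}<-A<h_j$. Also $h_j\ge2H+M_{\pi(j)}/2$, so $M_{\pi(j)}\le2h_j-4H<h_j$.

For (c), the claim on $X_j$ is immediate. At $x^i$ with $i\ge j-1$, every node piece occurring in $Z_j$ is at most $-A$. Hence $Z_j(x^i)\le2R+3-H\le-12R$. The pieces of path lock $j$ are at most $0$ at $x^j$. The stated values now follow from (b).

Part (d) holds because $\|u^{j-1}-u^{j-2}\|\le2$ and the maximum in $Z_j$ is nondecreasing in $j$. □

The next lemma shows that an approximate K-K-T point must make the last true objective small.

**Lemma 2.2.** *Let $D$ be large. If $(x,\lambda)$ corresponds to an $\varepsilon$-K-K-T point of* (2.3)*, then $E_{\pi(k)}(x)<2H$.*

**Proof.** Renumber the leaves so that $\pi(j)=j$. Write $E_i=E_i(x)$ and $\ell=\min_iE_i$. We have $\varepsilon\sqrt{\Delta L}=o(1)$ and $\varepsilon\Delta=O(\omega)$. Convolution changes values and gradients by at most $1/L$. Therefore

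$$\Big\|\sum_i\lambda_i\nabla E_i(x)\Big\|=o(1),\qquad \sum_i\lambda_i(E_i-\ell)=O(\omega). \tag{2.4}$$

The first relation puts $x$ within $o(1/L)$ of $\sum_i\lambda_i\hat x_i\in K$. By (2.2), for every $i$,

$$\|x-\hat x_i\|=o(\omega),\qquad 0\le E_i-\varphi_i(\hat x_i)=o(k),\qquad |\partial_sE_i(x)|\le151. \tag{2.5}$$

Likewise $\|\nabla E_0(x)\|\le151$.

Let $S=\{i:E_i\le\ell+k\}$. The indices outside $S$ have total weight $O(\omega/k)=o(1)$ and gradients of norm $o(L\omega)$. Since $L\omega^2=k$,

$$\sum_{i\in S}\lambda_i=1-o(1),\qquad \Big\|\sum_{i\in S}\lambda_i\nabla E_i(x)\Big\|=o(1). \tag{2.6}$$

As $\ell\le E_0\le H+k$, every $i\in S$ has $E_i<2H$. It is thus enough to prove that $k\in S$.

Only $0$ and true leaves can belong to $S$. For a true $i\in S$, Lemma 2.1(b) and (2.5) give $\varphi_i=h_i$ near $\hat x_i$ and $\zeta_i(u)<1/3$. Two true members $i\le i'-2$ would force both $u_i>2/3$ and $u_i<1/3$. Hence, with $j=\max S$,

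$$S\subset\{0,j-1,j\}.$$

Suppose that $j<k$. Call $\langle\nabla E_i(x),x'-x\rangle/\|x'-x\|$ the *slope of $i$ toward $x'$*. We shall contradict (2.6) by finding a direction in which the weighted sum of slopes is at most a negative absolute constant.

Put $\hat X_i=X_i(\hat u_i)$ and $\hat X_0=0$. Subgradients of $X_i$ at $\hat u_i$ have norm at most $\mu(1+\hat X_i)$. By (2.1) and (2.4),

$$E_i-\ell\ge1+\hat X_i\quad\Longrightarrow\quad\lambda_i\,\mu(1+\hat X_i)=o(1). \tag{2.7}$$

Also, $E_i\ge-c_i+\|x-x^i\|-1/(2L)$ for $0\le i\le k$. By convexity and Lemma 2.1(c),

$$\text{the slope of $i$ toward $x^i$ is at most $-1/2$ whenever }\|x-x^i\|\ge1/L. \tag{2.8}$$

*Case 1: $S\subset\{j-1,j\}$, $j\ge1$ and $E_j\ge-c_j+\frac{11}2r_j$.*

Put $t=\|x-x^{j-1}\|$ and $b=E_j+c_j-5r_j\ge r_j/2$. Lemma 2.1(c) gives $b\le Lt^2/2$, so $t\ge1/L$. The second term in $C_j$ gives

$$b\ge2t-7r_j-2/L\ge2t-16b.$$

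So the slope of $j$ toward $x^{j-1}$ is at most $-b/t\le-2/17$. By (2.8), that of $j-1$ is at most $-1/2$. This contradicts (2.6).

*Case 2: $S\subset\{j-1,j\}$, and either $j=0$ or $E_j<-c_j+\frac{11}2r_j$.*

If $j\ge1$, then $E_j<-c_{j-1}-2$, whereas $E_{j-1}\ge-c_{j-1}+\hat X_{j-1}$. Thus $\ell=E_j$, and (2.7) applies to $j-1$. If $j=0$, then $\ell=E_j$ as well.

Put $t=\|x-x^j\|$. Since $j+1\notin S$,

$$-c_j+k\le\ell+k<E_{j+1}\le-c_j+Lt^2/2.$$

Hence $t\ge\omega$, and by (2.8) the slope of $j$ toward $x^j$ is at most $-1/2$.

Suppose $j-1$ is a true member of $S$. At $x^j$, the function $\max\{C_{j-1},Z_{j-1}\}$ is attained by one of the two norm terms of $C_{j-1}$, and these are 2-Lipschitz. Its value at $x^j$ therefore exceeds its value at $\hat x_{j-1}$ by at most $2\|x^j-\hat x_{j-1}\|$. Moreover $\|x^j-\hat x_{j-1}\|\le2t$. By (2.2), the slope of $j-1$ toward $x^j$ is at most $2\mu(1+\hat X_{j-1})+4$. If instead $j-1=0$, that slope is at most 151.

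By (2.7), both the weight and the weighted slope of $j-1$ are at most $o(1)$. This contradicts (2.6).

*Case 3: $0\in S$ and $j\ge2$.*

The terms $150s$ in $\varphi_0$ and $20j-150s$ in $Z_j$ give $E_0+E_j\ge0$. So $\ell\ge-k$, and $\varphi_i(\hat x_i)\ge-2k$ for all $i$. It follows that $\varphi_0=150s$ near $\hat x_0$ and that $\hat s_0>-k$. Then (2.2) gives $\partial_sE_0(x)\ge150$.

By (2.5) and (2.6), $150\lambda_0-151(1-\lambda_0)\le o(1)$. The true members of $S$ therefore have total weight at least $1/3$.

We now move only $u$, toward a point $u^*\in U$. Put $t=\|u^*-u\|$ and $t_i=\|u^*-\hat u_i\|\le3$. Let $P_i$ be the inner product of the $u$-block of $\gamma_i$ with $u^*-\hat u_i$. By (2.2), the slope of $i$ is at most $P_i/t$, and $P_0=0$. For a true $i\in S$, we claim that

$$P_i\le-t_i\quad\text{if }u^*=u^{i-1},\ \text{ or if }u^*=u^i\text{ and }\hat X_i\ge9. \tag{2.9}$$

Indeed, $X_i(u^*)=0$, and $\max\{C_i,Z_i\}$ is 2-Lipschitz in $u$. So $\hat X_i\ge9$ gives $P_i\le-9+2t_i\le-t_i$. If $\hat X_i<9$, then $\max\{C_i,Z_i\}>-2k-9>-R$ at $\hat x_i$. In that case $h_i=X_i+Z_i$ near $\hat x_i$, and the term $\|u-u^{i-1}\|$ gives the claim.

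First suppose $X_{j-1}(\hat u_j)\ge10$, and take $u^*=u^{j-1}$. Since $\ln(1+X_{j-1})$ is $\mu$-Lipschitz, we get $\hat X_{j-1}\ge9$ and $t\ge1/\mu$. In particular $t_i\ge t/2$. By (2.9), each true member of $S$ has slope at most $-1/2$, contradicting (2.6).

Now suppose $X_{j-1}(\hat u_j)<10$. Lemma 2.1(a) and (d) give

$$h_{j-1}(\hat x_j)<\max\{10-R,\ \varphi_j(\hat x_j)-\hat X_j-8\}<2H.$$

Use Lemma 2.1(b), and take $\hat x_j$ as a trial point in the definition of $E_{j-1}$. This yields

$$-k\le\ell\le E_{j-1}\le\max\{10-R+o(k),\ E_j-\hat X_j-8\}.$$

The first entry is below $-k$, so (2.7) applies to $j$. Hence $\lambda_j=o(1)$, $j-1\in S$ and $\lambda_{j-1}\ge1/4$.

Take $u^*=u^{j-2}$, for which $t\ge u_j>2/3$. By (2.9), the slope of $j-1$ is at most $-1/2$. The slope of $j$ is at most $O(\mu(1+\hat X_j))$, which contributes at most $o(1)$ by (2.7). This again contradicts (2.6). □

### What the calls reveal

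Fix a deterministic algorithm making at most $q$ calls. We disclose the random data to it gradually.

A lock is *open* once all its secret coordinates are disclosed. The link from a node to its slot is disclosed exactly when its lock opens. A leaf is *exposed* if all locks on its route are open. Let $J$ be the index of the first path lock that is not open. At the start, and after each call, apply these rules until nothing changes, stopping the process if $J$ reaches $k$.

(R1) Open all locks on the routes of $\pi(1),\dots,\pi(J)$, working down from the true root.

(R2) If some $\pi(j)$ with $j>J$ is exposed, open path lock $J$.

A call at $x=(s,u,v)$ *selects* the leaves $i$ with $(\Pi_Uu)_i>2/3$. There are at most two. A selected leaf may have a *front piece*:

- If it is not exposed, its front piece is the first undisclosed piece of the first unopened lock on its route, counting from the leaf.
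- If it is $\pi(J)$, its front piece is the first undisclosed piece of path lock $J$.

At each call, we disclose the secret coordinates of the front pieces. The call is *lucky* if one of these coordinates $\nu$ has $v_\nu>\|v_+\|/(2RL)$, where $v_+$ is the positive part of $v$.

**Lemma 2.3.** *Let $D$ be large. If a call at $x$ is made while $J<k$ and is not lucky, then its answer is determined by the disclosed data, and $E_{\pi(k)}(x)>3A$.*

**Proof.** The answer depends only on the functions $E_i$ on the ball of radius $L^{-2}$ about $x$. Let $x'$ be the minimizer defining $E_i$ at any point of this ball, so that $\|x'-\hat x_i\|\le L^{-2}$. By convexity, terms that are strictly inactive at $x'$ can be deleted from a maximum in $\varphi_i$ without changing that value of $E_i$. We show that all undisclosed terms can be deleted.

If the leaf $i$ is not selected, (2.2) gives $u'_i\le2/3+G/L+L^{-2}<0.7$. Then $\Gamma_i(u')>5A$, and this exceeds all other terms.

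Suppose $i$ is selected and has a front piece $a-\beta v_\nu$, from a lock of spacing $\delta$. Let $\gamma$ be the $v$-block of $\gamma_i$. By (2.2), $\hat v_i=t(v-\gamma/L)_+$ for some $0<t\le1$, and so

$$t\|v_+\|\le R+G/L\le2R.$$

Since $\beta\ge2$, the function $\varphi_i$ is $\beta$-Lipschitz in $v_\nu$. The call is not lucky, so

$$v'_\nu\le\frac{1+\beta}L+L^{-2}\le\frac{2\beta}L,\qquad a-\beta v'_\nu\ge a-\frac\delta2. \tag{2.10}$$

If the front piece belongs to a node, every later piece on the route is at most $a-\delta$ on $K$. So is the last term of $\varphi_i$, whether it is $h_j$ or $2H$, because $a-\delta\ge3A$. All these terms can be deleted.

If the front piece belongs to path lock $J$, the later pieces of that lock can be deleted for the same reason. The front piece exceeds $4r_J$ at $x'$, and

$$\|x'-x^J\|\le\tfrac12\big(2\|x'-x^{J-1}\|-2r_J\big)+\tfrac12(4r_J).$$

So the term $\|x-x^J\|$ can be deleted too. By (R1), the rest of $\varphi_{\pi(J)}$ is disclosed.

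Any other selected leaf is exposed and is either not true or equal to $\pi(j)$ with $j<J$. Its function is fully disclosed, as are $\varphi_0$ and the spare functions.

Finally, (R2) ensures that $\pi(k)$ is not exposed when the call is made. The estimates above then give $E_{\pi(k)}(x)>3A$. □

**Lemma 2.4.** *Answer every call using the disclosed functions from the proof of Lemma* 2.3*. The probability that some call is lucky, or that $J$ reaches $k$, is at most $1/4$.*

**Proof.** Each choice of what to disclose depends only on earlier disclosures. Given the history, the undisclosed coordinates and the undisclosed parts of the bijections therefore remain independent and uniform.

At most $(2RL)^2$ coordinates satisfy the inequality defining a lucky call. There are at most $2q$ front pieces in total. By the choice of block size, a lucky call occurs with probability at most $1/8$.

Call a lock *bought* if all its pieces are disclosed as front pieces. If $d$ denotes the height of a node, then

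$$\sum_{\text{bought nodes}}2^d\le\frac{2q}\tau\le\frac{kW}{64}. \tag{2.11}$$

Every other open node is true. So at each height $d<D$, at most half of the $kW/2^d$ nodes are ever open.

When a node of height $d$ is bought, its slot is uniform among the slots whose occupants are undisclosed. This remains so if we also condition on all the higher bijections. Those bijections determine the $k/2^d$ slots that lie in the true tree. Hence, given the history, the node is true with probability at most $2/W$.

Let $Y$ be the sum of $2^{d+1}$ over the bought true nodes. By (2.11), $\mathbb E\,Y\le k/16$.

Suppose (R2) opens path lock $i$ because $\pi(j)$ is exposed, where $j>i$. Consider the lowest common ancestor of $\pi(i)$ and $\pi(j)$, and its child on the route of $\pi(j)$. This child is open. All leaves below it come after $\pi(i)$, so (R1) has not touched it, and it was bought. Thus $\pi(i)$ lies below the parent of a bought true node. It follows that (R2) opens at most $Y$ path locks.

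At most $2q/T=k/4$ path locks are bought. So $J=k$ requires $Y\ge k-1-k/4\ge k/2$. By Markov's inequality, this has probability at most $1/8$. □

**Theorem 2.1.** *There are absolute constants $c>0$ and $N_0$ with the following property. Let $N=\min\{p,\varepsilon^{-3/2}\}\ge N_0$. There is a finite family of programs with $\Omega=R^n$, $n$ polynomial in $1/\varepsilon$, and $p$ objectives of class $C^\infty$, satisfying* (B₁)–(B₃) *and* (1.3)*, such that every randomized algorithm making at most*

$$\frac{c\,N^{1/3}}{\varepsilon\log^3N}$$

*calls finds an $\varepsilon$-K-K-T point with probability at most $1/4$ on some member of the family.*

**Proof.** Use the family (2.3). Take an algorithm with fewer than $q$ calls, fix its random choices, and treat its output as one more call.

Outside the event of Lemma 2.4, Lemma 2.3 shows inductively that the simulated answers are the real ones. It also shows that the output has $E_{\pi(k)}(x)>3A>2H$. By Lemma 2.2, no $\lambda$ makes this output an $\varepsilon$-K-K-T point.

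Averaging over the algorithm's random choices gives a member on which the success probability is at most $1/4$. Finally,

$$q=\frac{kT}8\asymp\frac{\sqrt k}{\varepsilon D}\asymp\frac{N^{1/3}}{\varepsilon\log^3N}.\qquad\square$$

### Sharpness

For a smooth convex $h$ and $y\in\Omega$, let

$$\operatorname{res}_h(y)=\operatorname{dist}\big(0,\nabla h(y)+\mathcal N_\Omega(y)\big),$$

where $\mathcal N_\Omega$ is the normal cone. Under (B₁), $\mathcal N_\Omega(y)=\{\nabla g(y)z:z\ge0,\ z^Tg(y)=0\}$.

We use the following result of Lee, Park and Ryu [6] on FISTA followed by FISTA-G. *If $h$ is convex on $R^n$, has an $L'$-Lipschitz gradient and has a minimizer $x^*$ over $\Omega$, then $O(l)$ gradient evaluations, starting from $x$, produce $y\in\Omega$ with $\operatorname{res}_h(y)=O(L'\|x-x^*\|/l^2)$.*

Let $h$ satisfy (B₂), and let $y_\alpha$ minimize $h_\alpha=h+\frac\alpha2\|\cdot-x\|^2$ over $\Omega$. Strong convexity gives $\|y-y_\alpha\|\le\operatorname{res}_{h_\alpha}(y)/\alpha$. So a run with $l=O(1+\alpha^{-1/2})$ halves the distance to $y_\alpha$. For $0<\kappa\le1/100$, restarting gives a point $y$ with

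$$\operatorname{res}_{h_\alpha}(y)\le\frac\kappa2\,\alpha\|y_\alpha-x\|\qquad\text{in }O\big((1+\alpha^{-1/2})\log(1/\kappa)\big)\text{ calls}. \tag{2.12}$$

**Lemma 2.5.** *Let $h$ satisfy* (B₂) *and be bounded below on $\Omega$. Given $x\in\Omega$, $\theta>0$ and $0<\kappa\le1/100$, one can find $y\in\Omega$ with*

$$\operatorname{res}_h(y)\le(1+10\kappa)\theta,\qquad h(y)+\theta\|y-x\|\le h(x),$$

*using $O\big((1+\sqrt{\|y-x\|/\theta})\log^2(1/\kappa)\big)$ calls.*

**Proof.** We may assume that $\operatorname{res}_h(x)>(1+10\kappa)\theta$, since otherwise $y=x$ works. For $\alpha\ge1/\kappa$, put $y(\alpha)=\Pi_\Omega(x-\nabla h(x)/\alpha)$. For smaller $\alpha$, take $y(\alpha)$ from (2.12). Let $\sigma(\alpha)=\alpha\|y(\alpha)-x\|$.

In both cases $y=y(\alpha)$ satisfies $\operatorname{res}_{h_\alpha}(y)\le\kappa\sigma$. Hence

$$\operatorname{res}_h(y)\le(1+\kappa)\sigma,\qquad h(x)-h(y)\ge(1-\kappa)\sigma\|y-x\|,\qquad \big|\sigma-\alpha\|y_\alpha-x\|\big|\le\kappa\sigma. \tag{2.13}$$

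It suffices to find $\alpha$ with $\sigma(\alpha)\in I=[(1+2\kappa)\theta,(1+8\kappa)\theta]$.

On $[1/\kappa,\infty)$, the function $\sigma$ is continuous and is known after one call. It tends to $\operatorname{res}_h(x)$ as $\alpha\to\infty$. So either we find $\alpha$ there, or $\sigma(1/\kappa)$ lies above $I$.

In the latter case, halve $\alpha$ until $\sigma$ is no longer above $I$. This happens eventually, because (2.13) gives $(1-\kappa)\sigma^2\le\alpha(h(x)-\inf_\Omega h)$. If $I$ has been skipped, bisect between the last two values of $\alpha$, keeping one value of $\sigma$ on each side of $I$. Since $\|y_\alpha-x\|$ is nonincreasing in $\alpha$, (2.13) gives

$$\frac{\sigma(\alpha')}{\sigma(\alpha)}\le\frac{1+\kappa}{1-\kappa}\cdot\frac{\alpha'}{\alpha}\qquad(\alpha<\alpha').$$

So the bisection hits $I$ within $O(\log(1/\kappa))$ trials.

The accepted $\alpha$ is at least $\theta/\|y-x\|$, and every trial value is at least half the accepted one. There are $O(\log(1/\kappa))$ halving trials with $\alpha\ge1$, and the costs of the other halving trials sum geometrically. The bound follows from (2.12). □

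**Theorem 2.2.** *Let* (B₁)–(B₃) *hold, let $0<\varepsilon\le1$, and let $N=\min\{p,\varepsilon^{-3/2}\}$. A randomized algorithm using only values and gradients finds an $\varepsilon$-K-K-T point with $O(N^{1/3}\varepsilon^{-1}\log^2(2N))$ expected calls. For every $p$, a deterministic algorithm does so with $O(\varepsilon^{-3/2})$ calls.*

**Proof.** A *step* from $x_j$ chooses $i_j$ with $f_{i_j}(x_j)=F(x_j)$ and applies Lemma 2.5 to $f_{i_j}$, with a threshold $\theta_j\ge\varepsilon/2$, to obtain $x_{j+1}$. With $d_j=\|x_{j+1}-x_j\|$,

$$F(x_{j+1})\le f_{i_j}(x_{j+1})\le F(x_j)-\theta_jd_j. \tag{2.14}$$

On stopping, we output $(x_{j+1},e_{i_j})$.

For the deterministic algorithm, start at $x^{(0)}$ with $\theta_j=\varepsilon/2$ and $\kappa=1/100$. Stop when $f_{i_j}(x_{j+1})\le F(x_{j+1})+\varepsilon$. Every earlier step lowers $F$ by more than $\varepsilon$, so there are at most $1+1/\varepsilon$ steps. Also $\sum d_j\le2/\varepsilon$. By the Cauchy–Schwarz inequality, the total cost is $O(\varepsilon^{-3/2})$.

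It remains to treat $p\le\varepsilon^{-3/2}$. Put

$$\kappa=\frac1{100p},\qquad \Phi(x)=\frac{\varepsilon^2}{200}\|x-x^{(0)}\|^2,\qquad a_i=\min_\Omega(f_i+\Phi)\le F^*+1.$$

Sample $\lceil p^{1/3}\rceil$ indices independently and uniformly, and let $a$ be the smallest sampled $a_i$. The number $B$ of indices with $a_i<a$ satisfies

$$\mathbb E\,B\le\sum_{l=1}^p(1-l/p)^{p^{1/3}}\le p^{2/3}.$$

At the minimizer of $f_i+\Phi$ we have $\Phi\le1$. So (2.12), with $\alpha=\varepsilon^2/100$, minimizes each sampled $f_i+\Phi$ to within $1/p$ in $O(\varepsilon^{-1}\log(2p))$ calls. The best resulting point $x_1$ satisfies

$$(F+\Phi)(x_1)\le a+1/p\le F^*+2.$$

From $x_1$, take steps with $\theta_j=\frac\varepsilon2(1+10\kappa)^{j-1}$, and stop when $f_{i_j}(x_{j+1})=F(x_{j+1})$.

No index is chosen twice. Indeed, if $i_j=i_l=i$ with $j<l$, then (2.14) and the failure of the stopping test give

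$$f_i(x_l)=F(x_l)<f_i(x_{j+1})-\theta_{j+1}\|x_l-x_{j+1}\|.$$

This contradicts convexity, because $\operatorname{res}_{f_i}(x_{j+1})\le\theta_{j+1}$. So there are at most $p$ steps. Since $\theta_{p+1}\le\varepsilon$, the output is an $\varepsilon$-K-K-T point.

We have $\|x_1-x^{(0)}\|\le20/\varepsilon$ and $\sum d_j\le4/\varepsilon$. Hence $\|\nabla\Phi\|\le\varepsilon/4$ along all the steps, and step $j$ lowers $F+\Phi$ by at least $\varepsilon d_j/4$.

The steps ending with $F+\Phi\ge a$ therefore have total length at most $4/(p\varepsilon)$. Each remaining step, except possibly the first, has $a_{i_j}\le(F+\Phi)(x_j)<a$. So at most $B+1$ steps remain. Applying Cauchy–Schwarz to the two groups gives

$$\sum_j\Big(1+\sqrt{d_j/\varepsilon}\Big)\le p+\frac2\varepsilon+\frac{2\sqrt{B+1}}\varepsilon.$$

Since $p\le p^{1/3}/\varepsilon$, the expectation is $O(p^{1/3}/\varepsilon)$. Lemma 2.5 completes the proof. □

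By Theorem 2.1, the global convergence result of [3] cannot be strengthened to a dimension-free evaluation bound $O(p^b/\varepsilon)$ with $b<1/3$, nor to $O(\varepsilon^{-b}\operatorname{polylog}p)$ with $b<3/2$. This holds for every choice of homotopy, step-size rule and order of corrector. By Theorem 2.2, neither exponent can be raised under (B₁)–(B₃). We have not determined the exact logarithmic factor, or whether a deterministic method can attain the exponent $1/3$.
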